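# How much information can two Jacobian moments certify? Limits of gradient-based bounds in Bayesian experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doumbouya, Vidard and Zahm recently bounded the Expected Information Gain (EIG) of a design from below by a signal-to-noise ratio (SNR) built from the mean and the covariance of the Jacobian of the forward model. We study the best bound that these two matrices allow, namely the least EIG $\Lambda$ among the models that share them. We assume additive Gaussian noise, inference of the whole parameter, and a prior with a positive $C^1$ density, finite covariance and finite Fisher information. We give a closed-form quantity $B$ with $\mathrm{SNR}\le B\le\Lambda$, and we construct ReLU models which show that $\Lambda-B$ is bounded uniformly in the noise level $\sigma$. Hence $\Lambda=D\ln(1/\sigma)+O(1)$ as $\sigma\to0$, with an explicit $D$. For Gaussian priors and $m$ observations we prove $\Lambda\le 12B+3m/2$ in every dimension, and we show that the factor cannot be lowered to $1$.

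When the Jacobian covariance is nonsingular, three conclusions on the SNR method follow as $\sigma\to0$. Its bound on the total gain stays bounded, and so misses all of this growth. Its bound on the gain from new sensors is optimal once the number of existing sensors exceeds the rank of their mean Jacobian by twice the number of new ones. For sensor selection with independent errors, its design attains at least half of the best worst-case rate, and one half is sharp.

## 1 Introduction

Bayesian optimal experimental design chooses a few measurements so as to learn as much as possible about a parameter $\eta$. Given observable data $Y=G(\eta)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Sigma_{\rm obs})$, a design is a matrix $W$ with $m$ columns. Its quality is commonly measured by the Expected Information Gain, which is the mutual information
$$\mathrm{EIG}(W)=I(\eta;W^\top Y).\tag{1}$$
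We refer to [9] for a survey.

For nonlinear $G$, the EIG is expensive to estimate, which motivates bounds that involve only a few moments of the model. Upper bounds in terms of Fisher information go back to Efroimovich, see [1]. Chen et al. [4] use Jacobian moments to bound the information lost by a design. For Gaussian priors, Maio et al. [10] obtain a lower bound by replacing $G$ with its mean Jacobian and treating the residual as noise. The closest work to ours is that of Doumbouya, Vidard and Zahm [5]. With $\mathcal L$ the mean of the Jacobian, $\mathcal H$ its noise-weighted covariance and $\mathcal I_\eta$ the Fisher information of the prior, they prove
$$\mathrm{EIG}(W)\ge \mathrm{SNR}(W):=\frac12\ln\frac{\big|W^\top\big(\Sigma_{\rm obs}+\mathcal L(\mathcal H+\mathcal I_\eta)^{-1}\mathcal L^\top\big)W\big|}{|W^\top\Sigma_{\rm obs}W|}.\tag{2}$$
They also give a sequential version of (2), and they select designs by maximizing its right-hand side. Bound (2) is exact for linear-Gaussian problems. However, if $\mathcal H\succ0$, it tends to a finite limit when the noise vanishes, no matter how weak the nonlinearity is. The bound of [10] also saturates when the residual has a nonsingular covariance.

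In this work, we ask whether this saturation is forced by the two matrices. The best lower bound that can be deduced from them is
$$\Lambda(W)=\inf\{\mathrm{EIG}(W): G\text{ has Jacobian moments }\mathcal L\text{ and }\mathcal H\}.\tag{3}$$
We enclose $\Lambda$ using a closed-form bound $B\ge\mathrm{SNR}$ that needs no further evaluation of the model. Under the regularity assumptions on the prior given in Section 2, the gap $\Lambda-B$ is bounded uniformly in the noise level, which identifies the exact growth rate of $\Lambda$. For Gaussian priors, no valid bound exceeds $12B+3m/2$. We then show that the sequential inequality and the design criterion of [5] leave much less room at small noise when $\mathcal H\succ0$. The first is optimal when the existing sensors are sufficiently redundant. The second loses at most a factor two for sensor selection with independent errors.

The inequality $B\le\Lambda$ follows quickly from the I-MMSE formula [8] and the van Trees inequality [7], which also underlies [5, Proposition 4]. These two tools have been combined before for phase-noise channels [2], and [15] estimates the information of nonlinear channels by integrating over the noise level. Most of our work lies in the converse direction, where we construct uninformative models with prescribed moments.

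Section 2 states the results. Section 3 explains how to compute $B$ and extends the bound to goal-oriented problems. Section 4 gives two examples. The proofs are in the appendices.

## 2 Problem statement and main results

Let $\eta$ be a random vector in $\mathbb R^q$. Throughout, we assume that it has a positive $C^1$ density $\pi$, a finite covariance $\Sigma_\eta$ and a finite Fisher information $\mathcal I_\eta=\mathbb E[\nabla\ln\pi(\eta)\nabla\ln\pi(\eta)^\top]$. The Cramér–Rao inequality gives $\mathcal I_\eta^{-1}\preceq\Sigma_\eta$. The noise is independent of $\eta$, and $\Sigma_{\rm obs}\succ0$.

A map defined on $\mathbb R^q$ is called *admissible* if it is locally Lipschitz and if both the map and its Jacobian are square integrable under $\pi$. For admissible $G:\mathbb R^q\to\mathbb R^p$, the diagnostics of [5] are
$$\mathcal L(G)=\mathbb E[\operatorname{Jac}G],\qquad \mathcal H(G)=\mathbb E\big[(\operatorname{Jac}G-\mathcal L(G))^\top\Sigma_{\rm obs}^{-1}(\operatorname{Jac}G-\mathcal L(G))\big].$$
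We fix arbitrary matrices $\mathcal L\in\mathbb R^{p\times q}$ and $\mathcal H\succeq0$, and we let $\mathcal G$ be the set of admissible maps with $\mathcal L(G)=\mathcal L$ and $\mathcal H(G)=\mathcal H$. The infimum in (3) is over $\mathcal G$. By Lemma 2 below, $\mathcal G$ is nonempty, and our results remain true if it is restricted to $C^\infty$ maps.

Let $W\in\mathbb R^{p\times m}$ have rank $m$. Since (1)–(3) depend only on the range of $W$, we normalize $W^\top\Sigma_{\rm obs}W=I_m$. We set
$$L=W^\top\mathcal L,\qquad M=L^\top L+\mathcal H,\qquad D(W)=\operatorname{trace}(LM^+L^\top),$$
where $M^+$ is the pseudo-inverse, and we define
$$B(W)=\frac12\int_0^1 d(t)\,\frac{\mathrm dt}{t},\qquad d(t)=t\operatorname{trace}\big(L(\mathcal I_\eta+tM)^{-1}L^\top\big).\tag{4}$$
Let $Mv_k=\mu_k\mathcal I_\eta v_k$ be the generalized eigenpairs, with $v_k^\top\mathcal I_\eta v_l=\delta_{kl}$. Expanding $(\mathcal I_\eta+tM)^{-1}=\sum_kv_kv_k^\top/(1+t\mu_k)$ gives
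$$B(W)=\frac12\sum_{\mu_k>0}\omega_k\ln(1+\mu_k),\qquad \omega_k=\frac{\|Lv_k\|^2}{\mu_k}\in[0,1].\tag{5}$$
Moreover $\sum_k\omega_k=D(W)$, because $\sum_{\mu_k>0}v_kv_k^\top/\mu_k$ is a generalized inverse of $M$ and $\ker M\subset\ker L$. If $L=0$, then $B(W)=\Lambda(W)=0$ by Lemma 2.

**Theorem 2.1 (Main result).** *Assume $L\neq0$. Then*
$$\mathrm{SNR}(W)\le B(W)\le\Lambda(W),\tag{6}$$
*and the first inequality is strict unless $\mathcal H\mathcal I_\eta^{-1}L^\top=0$. Conversely,*
$$\Lambda(W)\le B(W)+\frac{D(W)}2\ln\frac{\mu_+}{\mu_-}+1.1\,m,\tag{7}$$
*where $\mu_+$ is the largest eigenvalue of $\Sigma_\eta M$ and $\mu_-$ is the smallest positive $\mu_k$. If the prior is Gaussian, then also*
$$\Lambda(W)\le12\,B(W)+\min\Big\{\frac{3m}2,\ 6B(W)\ln\Big(1+\frac m{B(W)}\Big)\Big\}.\tag{8}$$

*Proof.* See Appendix C. ∎

Inequality (8) is uniform in $q$, $\mathcal L$ and $\mathcal H$, whereas (7) is the sharper statement at small noise. We use a subscript $\sigma$ when the noise covariance is replaced by $\sigma^2\Sigma_{\rm obs}$ and the set of models $\mathcal G$ is kept fixed. This replaces $(L,\mathcal H,M)$ by $(L/\sigma,\mathcal H/\sigma^2,M/\sigma^2)$, so it changes neither $D(W)$ nor $\mu_+/\mu_-$.

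**Corollary 1 (Exact small-noise rate).** *The gap $\Lambda_\sigma(W)-B_\sigma(W)$ is bounded uniformly in $\sigma>0$, and*
$$\Lambda_\sigma(W)=D(W)\ln(1/\sigma)+O(1)\qquad\text{as }\sigma\to0.$$
*If $\mathcal H\succ0$, then $\mathrm{SNR}_\sigma(W)\le\frac12\ln|I_m+L\mathcal H^{-1}L^\top|$ for all $\sigma$.*

*Proof.* Combine (5), (6) and (7), and note that $\mathrm{SNR}_\sigma(W)=\frac12\ln|I_m+L(\mathcal H+\sigma^2\mathcal I_\eta)^{-1}L^\top|$. ∎

Thus, when $L\ne0$ and $\mathcal H\succ0$, bound (2) can be improved by an unbounded factor, while $B$ can be improved only by a term that is bounded in $\sigma$. In this case $D(W)$ is the number of *degrees of freedom for signal* [14] of the linear model $L$ with prior precision $\mathcal H$.

**Remark 2.2 (Least informative models).** The rate in Corollary 1 comes from a network with at most $m$ ReLU units (Lemma 3). Its Jacobian has expected rank $D(W)$, which is the information dimension [16] of its output. The model spends the variance allowed by $\mathcal H$ on making its Jacobian singular as often as possible.

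**Corollary 2 (Quasi-optimality).** *Assume that the prior is Gaussian, and let $W^\star$ maximize $B$ over a set $\mathcal K_m$ of designs. Then $\Lambda(W^\star)\ge\frac1{12}\sup_{W\in\mathcal K_m}\Lambda(W)-\frac m8$.*

*Proof.* Use $\Lambda(W^\star)\ge B(W^\star)\ge B(W)$ and (8). ∎

One might hope to combine the leading constant of (7) with the uniformity of (8). This is impossible, whatever function of $m$ is allowed as an additive term.

**Proposition 1 (A factor larger than one is needed).** *For $m=p=q=2$ and $\eta\sim\mathcal N(0,I_2)$, there is a sequence of diagnostics along which $B\to\infty$ and $\liminf\Lambda/B>1$.*

*Proof.* See Appendix D. ∎

We now turn to sequential design. Let $W'$ contain $m'$ new columns, normalized so that $[W,W']^\top\Sigma_{\rm obs}[W,W']=I_{m+m'}$, and let $L'=W'^\top\mathcal L$. With gradient-based diagnostics, the lower bound in [5, Theorem 2.1] reads
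$$\mathrm{EIG}_\sigma([W,W'])-\mathrm{EIG}_\sigma(W)\ge\frac12\ln\big|I_{m'}+L'(M+\sigma^2\mathcal I_\eta)^{-1}L'^\top\big|.\tag{9}$$
This bound also saturates, but here the saturation can be real.

**Proposition 2 (Optimality of the sequential bound).** *Assume $\mathcal H\succ0$ and $m\ge\operatorname{rank}(L)+2m'$. Then*
$$\lim_{\sigma\to0}\ \inf_{G\in\mathcal G}\big(\mathrm{EIG}_\sigma([W,W'])-\mathrm{EIG}_\sigma(W)\big)=\frac12\ln\big|I_{m'}+L'M^{-1}L'^\top\big|.$$

*Proof.* See Appendix E. ∎

For a single new sensor, the rank condition holds as soon as $m\ge q+2$. Our last result concerns the `i-SNR` design of [5], which maximizes the right-hand side of (2).

**Proposition 3 (Sharp factor two for sensor selection).** *Assume $\mathcal H\succ0$, $\mathcal L\neq0$ and $\Sigma_{\rm obs}$ diagonal. Let $\mathcal K_m$ be the set of designs that select $m$ components of $Y$, and let $W_\sigma$ maximize $\mathrm{SNR}_\sigma$ over $\mathcal K_m$. Then*
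$$\liminf_{\sigma\to0}\frac{\Lambda_\sigma(W_\sigma)}{\max_{W\in\mathcal K_m}\Lambda_\sigma(W)}\ge\frac12.$$
*No constant larger than $1/2$ is valid for all $m$ and all diagnostics.*

*Proof.* See Appendix F. ∎

## 3 Computing and extending the bound

### 3.1 Computation from the diagnostics

Formula (5) requires one eigendecomposition per design. When many designs are compared, the Woodbury identity gives the more convenient form
$$d(t)=m-\operatorname{trace}\big((W^\top\Sigma_tW)^{-1}W^\top\Sigma_{\rm obs}W\big),\qquad \Sigma_t=\Sigma_{\rm obs}+\mathcal L(\mathcal H+\mathcal I_\eta/t)^{-1}\mathcal L^\top.$$
The matrices $\Sigma_t$ do not depend on $W$, and $\Sigma_1$ is the matrix $\Sigma_{\rm signal}$ of [5]. Since $d$ is nondecreasing, any grid $1=t_0>t_1>\dots>t_n>0$ yields the certified bound $\mathrm{EIG}(W)\ge\frac12\sum_{k=1}^nd(t_k)\ln(t_{k-1}/t_k)$.

### 3.2 Goal-oriented setting

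Suppose that the parameter of interest is $\theta=H(\eta)+\xi$, where $H$ is admissible and $\xi\sim\mathcal N(0,\Sigma_\xi)$ is independent of $(\eta,\varepsilon)$, with $\Sigma_\xi\succ0$. Let $B_\theta(W)$ be defined by (4), with $\mathcal I_\eta$ replaced by $\mathcal I_\eta+\mathbb E[\operatorname{Jac}H^\top\Sigma_\xi^{-1}\operatorname{Jac}H]$.

**Proposition 4.** *For every $G\in\mathcal G$,*
$$B(W)-\tfrac12\ln\big|W^\top\mathbb E[\operatorname{Cov}(Y|\theta)]W\big|\le I(\theta;W^\top Y)\le\tfrac12\ln\big|W^\top\operatorname{Cov}(Y)W\big|-B_\theta(W).$$
*Both sides are at least as tight as those of [5, Corollary 1] with gradient-based diagnostics.*

*Proof.* See Appendix G. ∎

We make no optimality claim in this setting.

## 4 Illustration

Let $m=p=q=1$, $\eta\sim\mathcal N(0,1)$, $\Sigma_{\rm obs}=1$, $\mathcal L=1$ and $\mathcal H=1/9$, so that $D=0.9$. Applying Lemma 2 and (12) to the maps $\eta$ and $\max(\eta,b)/0.9$, where $\mathbb P(\eta>b)=0.9$, gives
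$$\Lambda_\sigma\le\min\Big\{\tfrac12\ln(1+\sigma^{-2}),\ \mathsf h(0.9)+0.45\ln\big(1+(0.9\sigma)^{-2}\big)\Big\}.$$
Here $\mathsf h$ is the binary entropy, and we used $\operatorname{Var}(\eta\,|\,\eta>b)\le1$. The formulas take the following values, in nats.

| $\sigma$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|---|
| $\mathrm{SNR}_\sigma$ | 0.32 | 1.11 | 1.15 | 1.15 |
| $B_\sigma$ | 0.34 | 2.12 | 4.19 | 6.26 |
| Upper bound on $\Lambda_\sigma$ | 0.35 | 2.31 | 4.56 | 6.64 |

The second example shows that Proposition 3 has no analogue at fixed noise. Take $\eta\sim\mathcal N(0,I_2)$, $\Sigma_{\rm obs}=I_2$, $\mathcal L=\operatorname{diag}(n,2)$, $\mathcal H=\operatorname{diag}(n^2,1)$ and $m=1$. Then $\mathrm{SNR}(e_1)<\frac12\ln2<\frac12\ln3=\mathrm{SNR}(e_2)$, so the SNR criterion selects $e_2$. Yet $\Lambda(e_2)\le\frac12\ln5$ by Lemma 2, while $\Lambda(e_1)\ge B(e_1)=\frac14\ln(1+2n^2)$ is arbitrarily large.

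## 5 Conclusion

The mean and the covariance of the Jacobian certify $D(W)\ln(1/\sigma)+O(1)$ nats about the whole parameter, and no more. The closed-form bound $B$ attains this rate. For Gaussian priors it is also optimal up to a universal factor and $3/2$ nats per observation.

We have not determined the best factor in (8), which lies in $(1,12]$. Our optimality statements concern bounds that see the model only through $\mathcal L$ and $\mathcal H$, assumed to be known exactly. They leave open what can be gained by also using $\operatorname{Cov}(Y)$, and what the best bounds are in the goal-oriented setting.

## A Basic properties of Gaussian channels

Below, $Z$ is a standard Gaussian vector independent of the other variables. We write $\Phi(X)=I(X;X+Z)$, so that $\mathrm{EIG}(W)=\Phi(W^\top G(\eta))$. For square integrable $X$ and any side information $V$, the I-MMSE formula [8] and the maximum entropy inequality read
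$$I(X;X+Z|V)=\frac12\int_0^1\mathbb E\big\|X-\mathbb E[X|V,\sqrt tX+Z]\big\|^2\,\mathrm dt,\tag{10}$$
$$I(X;X+Z|V)\le\tfrac12\mathbb E\ln|I+\operatorname{Cov}(X|V)|\le\tfrac12\ln|I+\mathbb E\operatorname{Cov}(X|V)|.\tag{11}$$
If $V$ is discrete with Shannon entropy $\operatorname{Ent}(V)$, the chain rule then gives
$$\Phi(X)\le\operatorname{Ent}(V)+\tfrac12\mathbb E\ln|I+\operatorname{Cov}(X|V)|.\tag{12}$$

The functional $\Phi$ is continuous on $L^2$. Indeed, for $0<s<1$, write $X'+Z$ as the sum of $X+\sqrt{1-s}\,Z_1$ and $X'-X+\sqrt s\,Z_2$. Data processing and subadditivity of entropy give
$$\Phi(X')\le\Phi\Big(\frac X{\sqrt{1-s}}\Big)+\Phi\Big(\frac{X'-X}{\sqrt s}\Big)\le\frac{\Phi(X)}{1-s}+\frac{\mathbb E\|X'-X\|^2}{2s}.$$
The last step holds because the integrand in (10) is nonincreasing. Exchanging $X$ and $X'$ proves continuity.

The next lemma is the van Trees inequality [7], with its remainder retained.

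**Lemma 1.** *Let $f$ and $\varphi$ be admissible. Set $U=\varphi(\eta)+Z$, $e=f(\eta)-\mathbb E[f(\eta)|U]$, $A=\mathbb E[\operatorname{Jac}f]$ and $T=-\nabla\ln\pi(\eta)-\operatorname{Jac}\varphi(\eta)^\top Z$. If $F\succeq\mathcal I_\eta+\mathbb E[\operatorname{Jac}\varphi^\top\operatorname{Jac}\varphi]$, then*
$$\mathbb E\|e\|^2\ge\operatorname{trace}(AF^{-1}A^\top)+\mathbb E\|e-AF^{-1}T\|^2.$$

*Proof.* If $u$ is scalar and admissible, then $u\pi$ and its gradient are integrable, so $\mathbb E[-u\nabla\ln\pi]=\mathbb E[\nabla u]$. For $\beta\in C_c^\infty$, this identity and Gaussian integration by parts give
$$\mathbb E[-\beta(U)\nabla\ln\pi]=\mathbb E[\operatorname{Jac}\varphi^\top\nabla\beta(U)]=\mathbb E[\beta(U)\operatorname{Jac}\varphi^\top Z].$$
Hence $\mathbb E[T|U]=0$, and so $\mathbb E[eT^\top]=\mathbb E[f(\eta)T^\top]=A$. Also $\mathbb E[TT^\top]\preceq F$. Expanding $\mathbb E\|e-AF^{-1}T\|^2$ gives the result. ∎

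For $N\succeq0$, let $\tau(N)=\operatorname{trace}(N(I+N)^{-1})$. This function is monotone, concave and subadditive. It satisfies $\tau(N)\le\min\{\operatorname{rank}N,\operatorname{trace}N\}$ and $\tau(AA^\top)=\tau(A^\top A)$. For $F\succ0$ we have
$$\operatorname{trace}\big(A(F+A^\top A)^{-1}A^\top\big)=\tau(AF^{-1}A^\top),\qquad\ln|I+N|=\int_0^1\tau(tN)\frac{\mathrm dt}t.\tag{13}$$

## B Forward models with prescribed diagnostics

We call an admissible map $g:\mathbb R^q\to\mathbb R^m$ *compatible* if $J=\operatorname{Jac}g(\eta)$ satisfies
$$\mathbb E[J]=L,\qquad\mathbb E[(J-L)^\top(J-L)]\preceq\mathcal H.\tag{14}$$
Given the first condition, the second is equivalent to $\mathbb E[J^\top J]\preceq M$. Since $WW^\top\preceq\Sigma_{\rm obs}^{-1}$, the map $W^\top G$ is compatible for every $G\in\mathcal G$. The next lemma is an approximate converse.

**Lemma 2.** *If $g$ is Lipschitz and compatible, there are $C^\infty$ maps $G_n\in\mathcal G$ such that $W^\top G_n(\eta)\to g(\eta)$ in $L^2$. In particular, $\Lambda(W)\le\Phi(g(\eta))$.*

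*Proof.* If equality holds in (14), then $G(\eta)=\mathcal L\eta+\Sigma_{\rm obs}W(g(\eta)-L\eta)$ belongs to $\mathcal G$ and $W^\top G=g$. It therefore suffices to approximate $g$ by smooth maps for which equality holds. If $\mathcal H=0$, then $g$ is affine and there is nothing to do.

Otherwise, write $\mathcal H=R^\top R$ with $R\in\mathbb R^{r\times q}$ of rank $r$. By (14) and the positivity of $\pi$, the map $g(\eta)-L\eta$ is constant along $\ker R$. It thus equals $f(x)$, where $x=R\eta$ has a density and $f$ is Lipschitz, with
$$\mathbb E[\operatorname{Jac}f]=0,\qquad\Gamma(f):=\mathbb E[\operatorname{Jac}f^\top\operatorname{Jac}f]\preceq I_r.$$
Mollify $f$, subtract the linear map given by the new mean Jacobian, and multiply by a factor slightly smaller than one. At an arbitrarily small cost in $L^2$, we may then assume that $f$ is smooth and $\Gamma(f)\prec I_r$.

Choose $r(r+1)/2$ vectors $a_k$ such that the matrices $a_ka_k^\top$ form a basis of the symmetric matrices and sum to $I_r-\Gamma(f)$. They are obtained by applying a suitable invertible matrix to the vectors $e_i$ and $e_i+e_j$, $i<j$. Set
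$$f_{c,\nu}(x)=f(x)+\sqrt2\,e_1\sum_kc_k\Big(\nu^{-1}\sin(\nu a_k^\top x)-\mathbb E[\cos(\nu a_k^\top R\eta)]\,a_k^\top x\Big).$$
Its Jacobian has mean zero, and $c\mapsto\Gamma(f_{c,\nu})$ is a polynomial map of degree two. By the Riemann–Lebesgue lemma, its coefficients converge as $\nu\to\infty$ to those of $c\mapsto\Gamma(f)+\sum_kc_k^2a_ka_k^\top$. At $c=(1,\dots,1)$, this limit takes the value $I_r$ and has an invertible differential. The implicit function theorem, with the coefficients as parameters, gives bounded $c(\nu)$ such that $\Gamma(f_{c(\nu),\nu})=I_r$ for large $\nu$. Finally, $f_{c(\nu),\nu}\to f$ in $L^2$. The last claim follows from the continuity of $\Phi$. ∎

**Lemma 3 (ReLU models).** *There are $r\le m$ orthonormal vectors $u_i\in\mathbb R^m$, nonzero vectors $a_i\in\mathbb R^q$ and numbers $\rho_i\in(0,1]$ such that*
$$L=\sum_{i}\sqrt{\rho_i}\,u_ia_i^\top,\qquad\sum_ia_ia_i^\top\preceq M,\qquad\sum_i\rho_i=D(W).$$
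*Choose $b_i\in[-\infty,\infty)$ with $\mathbb P(a_i^\top\eta>b_i)=\rho_i$. Then the map*
$$g(\eta)=\sum_{i=1}^r\rho_i^{-1/2}\max(a_i^\top\eta,b_i)\,u_i\tag{15}$$
*is compatible. Its Jacobian satisfies $\mathbb E[\operatorname{rank}J]=D(W)$ and $\mathbb E\|J-L\|_F^2\le m\,\lambda_{\max}(\mathcal H)$.*

*Proof.* Since $L^\top L\preceq M$, the matrix $K=L(M^+)^{1/2}$ is a contraction and $L=KM^{1/2}$. Take a reduced singular value decomposition $K=\sum_i\sqrt{\rho_i}\,u_iw_i^\top$ and set $a_i=M^{1/2}w_i$. This gives the three relations.

Let $\chi_i=\mathbf 1\{a_i^\top\eta>b_i\}$. Then $J=\sum_i\chi_i\rho_i^{-1/2}u_ia_i^\top$, which has rank $\sum_i\chi_i$. We get $\mathbb E[J]=L$ and, because the $u_i$ are orthonormal, $\mathbb E[J^\top J]=\sum_ia_ia_i^\top\preceq M$. Finally, the matrix $\mathbb E[(J-L)^\top(J-L)]=\sum_i(1-\rho_i)a_ia_i^\top$ has rank at most $m$ and is dominated by $\mathcal H$, which bounds its trace. ∎

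## C Proof of Theorem 2.1

We drop the argument $W$.

**Proof of (6).** Let $g$ be compatible. Lemma 1 with $f=g$, $\varphi=\sqrt t\,g$ and $F=\mathcal I_\eta+tM$ shows that the integrand in (10) is at least $d(t)/t$. Hence $\Phi(g(\eta))\ge B$, and so $\Lambda\ge B$. Next, (13) gives
$$\mathrm{SNR}=\frac12\int_0^1\operatorname{trace}\big(L(\mathcal I_\eta+\mathcal H+tL^\top L)^{-1}L^\top\big)\,\mathrm dt.$$
Replacing $\mathcal H$ by $t\mathcal H$ can only increase the integrand, and it turns this expression into $B$. Both integrands are continuous. At $t=0$ they differ by $\operatorname{trace}\big(L(\mathcal I_\eta^{-1}-(\mathcal I_\eta+\mathcal H)^{-1})L^\top\big)$, which by the Woodbury identity is positive unless $\mathcal H\mathcal I_\eta^{-1}L^\top=0$.

**Proof of (7).** Take $g$ as in (15), and let $X_i=u_i^\top g(\eta)$. Subadditivity of entropy gives $\Phi(g(\eta))\le\sum_i\Phi(X_i)$. The variable $X_i$ is constant on $\{\chi_i=0\}$. Since $a_ia_i^\top\preceq M$,
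$$\operatorname{Var}(X_i|\chi_i=1)\le\rho_i^{-2}a_i^\top\Sigma_\eta a_i\le\rho_i^{-2}\mu_+.$$
Inequality (12) with $V=\chi_i$ yields
$$\Phi(X_i)\le\ln2+\rho_i\ln(1/\rho_i)+\frac{\rho_i}2\ln(1+\mu_+).$$
Because $\ln2+1/e<1.1$, Lemma 2 gives $\Lambda\le\frac D2\ln(1+\mu_+)+1.1\,m$. On the other hand, (5) gives $B\ge\frac D2\ln(1+\mu_-)$. The Cramér–Rao inequality implies $\mu_+\ge\mu_-$, so $(1+\mu_+)/(1+\mu_-)\le\mu_+/\mu_-$. This proves (7).

**Proof of (8).** The loss in (7) arises because (15) mixes directions with very different eigenvalues. We therefore use a separate ReLU model for each range of eigenvalues of $\mathcal H$.

Both $B$ and $\Lambda$ are invariant under invertible affine changes of $\eta$. We may thus assume that $\eta\sim\mathcal N(0,I_q)$ and that $\mathcal H$ is diagonal. Set
$$\ell_0=0,\qquad\ell_j=2^{j-1}\ln2\quad(j\ge1),\qquad\lambda_j=e^{\ell_j}-1,$$
so that $\lambda_0=0$ and $\lambda_1=1$. Split $\eta=(\eta_0,\eta_1,\dots)$ so that the diagonal block $\mathcal H_j$ has its eigenvalues in $[\lambda_j,\lambda_{j+1})$, and write $L=[L_0,L_1,\dots]$ accordingly.

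For $j\ge1$, let $g_j$ be the map given by Lemma 3 for $(L_j,\mathcal H_j)$. Denote its Jacobian by $J_j$, its indicators by $\chi_{ji}$ and their means by $\rho_{ji}$. By (13),
$$D_j:=\sum_i\rho_{ji}=\tau(N_j),\qquad N_j=L_j\mathcal H_j^{-1}L_j^\top.$$
Empty blocks have $g_j=0$ and $D_j=0$. Our model is
$$g(\eta)=L_0\eta_0+\sum_{j\ge1}g_j(\eta_j).$$
The blocks of $J=[L_0,J_1,J_2,\dots]$ are independent. Hence $\mathbb E[(J-L)^\top(J-L)]$ is block diagonal, and $g$ is compatible.

*Step 1: $B$ controls the numbers $D_j$.* By (13), we have $d(t)=\tau(S_t)$ with
$$S_t=\sum_{j\ge0}tL_j(I+t\mathcal H_j)^{-1}L_j^\top.$$
Let $\alpha_j=t\lambda_j/(1+t\lambda_j)$. Then $S_t\succeq\sum_{j\ge1}\alpha_jN_j\succeq\sum_{j\ge1}(\alpha_j-\alpha_{j-1})N_j$. The last weights are nonnegative and sum to at most one, so concavity gives $d(t)\ge\sum_{j\ge1}(\alpha_j-\alpha_{j-1})D_j$. Since $\int_0^1\alpha_j\,\mathrm dt/t=\ell_j$, we obtain
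$$\sum_{j\ge1}(\ell_j-\ell_{j-1})D_j\le2B.$$
Now $\ell_j-\ell_{j-1}\ge\max\{\ln2,\ \frac j2\ln2,\ \frac14\ell_{j+1}\}$. Fix $c\ge1$ and put $c_j=2^jc$. Using $2/\ln2<3$, we deduce
$$\sum_{j\ge1}\ell_{j+1}D_j\le8B,\qquad\sum_{j\ge1}\Big(D_j\ln c_j+\frac m{c_j}\Big)\le\Theta:=4B+3B\ln c+\frac mc.\tag{16}$$

*Step 2: conditioning on the active units.* Let $\chi=(\chi_{ji})$. Gibbs' inequality with the Bernoulli law of parameter $1/(1+c_j)$ gives $\mathsf h(\rho)\le\rho\ln c_j+1/c_j$. Each block has at most $m$ units, so $\operatorname{Ent}(\chi)\le\Theta$.

Given $\chi$, the map $g$ is affine with matrix $J$, and $\eta$ is a standard Gaussian vector conditioned on a convex set. Such a vector has covariance at most $I_q$ by the Brascamp–Lieb inequality [3]. Therefore (12) and (13) give
$$\Phi(g(\eta))\le\Theta+\frac12\int_0^1\mathbb E[\tau(tJJ^\top)]\frac{\mathrm dt}t.\tag{17}$$

*Step 3: bounding the integral.* Let $t_j=e^{-\ell_{j+1}}/c_j$. For fixed $t\in(0,1]$, let $J_\circ$ and $L_\circ$ collect block $0$ and the blocks $j\ge1$ with $t\le t_j$. Subadditivity and the rank bound give
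$$\mathbb E[\tau(tJJ^\top)]\le\sum_{j\ge1:\,t>t_j}D_j+\mathbb E[\tau(tJ_\circ^\top J_\circ)].$$
By Jensen's inequality, subadditivity and the trace bound,
$$\mathbb E[\tau(tJ_\circ^\top J_\circ)]\le\tau(tL_\circ L_\circ^\top)+t\,\mathbb E\|J_\circ-L_\circ\|_F^2.$$
Every block in $L_\circ$ satisfies $t\mathcal H_j\preceq I$. Thus $tL_\circ L_\circ^\top\preceq2S_t$, and the first term is at most $2d(t)$. By Lemma 3, the second term is at most $tm\sum_{j\ge1:\,t\le t_j}\lambda_{j+1}$. Integrating, and using $\lambda_{j+1}t_j\le1/c_j$ and (16), we find
$$\int_0^1\mathbb E[\tau(tJJ^\top)]\frac{\mathrm dt}t\le4B+\sum_{j\ge1}\Big(D_j(\ell_{j+1}+\ln c_j)+\frac m{c_j}\Big)\le12B+\Theta.$$
Together with (17) and Lemma 2, this gives
$$\Lambda\le6B+\tfrac32\Theta=12B+\tfrac92B\ln c+\frac{3m}{2c}.$$
The choice $c=1$ gives the first bound in (8). The choice $c=1+m/B$ gives the second, because then $m/c\le B\ln c$. ∎

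## D Proof of Proposition 1

We first show that a denoiser which responds almost linearly to the noise must act as an orthogonal projection.

**Lemma 4.** *Let $x_n$ be square integrable random vectors in $\mathbb R^m$, and let $P_n$ be random matrices bounded in $L^2$, with $(x_n,P_n)$ independent of $Z$. Set $\psi_n(y)=\mathbb E[x_n|x_n+Z=y]$ and $\Psi_n(z)=\psi_n(x_n+z)-x_n$. If $\mathbb E\|\Psi_n(Z)-P_nZ\|^2\to0$, then $P_n-P_n^\top\to0$ and $P_n^2-P_n\to0$ in probability.*

*Proof.* The Jacobian of $\psi_n$ is a conditional covariance, so $\Psi_n$ is the gradient of a smooth convex function.

Consider first deterministic gradients $\Psi_k$ of smooth convex functions and bounded matrices $P_k$ such that $\mathbb E\|\Psi_k(Z)-P_kZ\|^2\to0$. The matrix $\mathbb E[\Psi_k(Z)Z^\top]$ is symmetric, so $P_k-P_k^\top\to0$. Along any subsequence with $P_k\to P$, the Gaussian Poincaré inequality shows that the potentials converge in $L^2$, up to constants, to $z^\top Pz/2$. A further subsequence converges almost everywhere. By convexity, its gradients converge uniformly on bounded sets [13, Theorems 10.8 and 25.7]. Hence $\Psi_k(z)-P_kz\to0$ uniformly on bounded sets.

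In the random case, $P_n$ is tight and the mean square error given $(x_n,P_n)$ tends to zero in probability. The deterministic statement therefore gives, in probability and for every $C>0$,
$$P_n-P_n^\top\to0,\qquad\sup_{\|z\|\le C}\|\Psi_n(z)-P_nz\|\to0.\tag{18}$$
In particular, $\psi_n(x_n)-x_n\to0$.

Draw $x_n'$ from the law of $x_n$ given $x_n+Z$, conditionally independently of $(x_n,P_n)$, and let $v_n=x_n'-x_n$. This is a difference of two standard Gaussian vectors, so $\mathbb E\|v_n\|^2\le4m$. Since $x_n'$ has the law of $x_n$,
$$\Psi_n(v_n)-v_n=\psi_n(x_n')-x_n'\to0\quad\text{in probability}.$$
With (18), we get $(I-P_n)v_n\to0$ in probability, and hence in $L^1$ on the events $\{\|P_n\|\le C\}$. Now $\mathbb E[v_n|x_n,P_n,Z]=\Psi_n(Z)$. It follows that $(I-P_n)\Psi_n(Z)$, and therefore $(I-P_n)P_nZ$, tends to zero in $L^1$ on these events. Since $Z$ is independent of $P_n$ and $C$ is arbitrary, the lemma follows. ∎

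Take $W=\Sigma_{\rm obs}=I_2$ and unit vectors $u_1,u_2$ with $u_1^\top u_2=1/2$. Let
$$K=[k_1,k_2]=\sqrt{3/5}\,[u_1,u_2],\qquad M=\operatorname{diag}(n^6,n^3),\qquad\mathcal L=KM^{1/2}.$$
The eigenvalues of $K^\top K$ are $9/10$ and $3/10$, so $\mathcal H:=M-\mathcal L^\top\mathcal L\succ0$. By (5), $B\sim2.7\ln n$.

Suppose that $\liminf\Lambda/B=1$. Along a subsequence, there are then compatible maps $g=g_n$ with $\Phi(g(\eta))-B=o(\ln n)$. Put $R=[r_1,r_2]=JM^{-1/2}$, so that $\mathbb E[R]=K$ and $\mathbb E\|R\|_F^2\le2$. For each $t$, define $\Psi$ as in Lemma 4 with $x=\sqrt t\,g(\eta)$. Keeping the remainder of Lemma 1 in the proof of (6) gives $\Phi(g(\eta))-B\ge\frac12\int_0^1\delta(t)\,\mathrm dt/t$, where
$$\delta(t)=\mathbb E\big\|\Psi(Z)-K\,tM(I+tM)^{-1}R^\top Z+K(tM)^{1/2}(I+tM)^{-1}\eta\big\|^2.$$
Each of the intervals $[n^{-5},n^{-4}]$ and $[n^{-2},n^{-1}]$ has logarithmic length $\ln n$, so it contains a point where $\delta(t)=o(1)$. On both intervals, $(tM)^{1/2}(I+tM)^{-1}\to0$. The matrix $tM(I+tM)^{-1}$ tends to $\operatorname{diag}(1,0)$ on the first and to $I_2$ on the second. Lemma 4 thus applies to both
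$$P^{(1)}=k_1r_1^\top\qquad\text{and}\qquad P^{(2)}=k_1r_1^\top+k_2r_2^\top.$$

Pass to a subsequence along which $R$ converges in law. The limit has mean $K$ by uniform integrability, and in the limit $P^{(1)}$ and $P^{(2)}$ are almost surely orthogonal projections. Symmetry forces $k_ir_i^\top=\zeta_iu_iu_i^\top$, where $\zeta_i=k_i^\top r_i$ has mean $3/5$. Moreover $\zeta_1\in\{0,1\}$.

If $\zeta_1=0$, then $\zeta_2\in\{0,1\}$. If $\zeta_1=1$ and $\zeta_2\ne0$, then $P^{(2)}$ has rank two and equals $I_2$, which would force $u_1\perp u_2$. So $\zeta_1+\zeta_2\le1$ almost surely. This contradicts $\mathbb E[\zeta_1+\zeta_2]=6/5$. ∎

The final obstruction is known in quantum information theory, where some measurements cannot be simulated by mixtures of projective ones [12].

## E Proof of Proposition 2

We first check (9) for all admissible maps. By scaling, take $\sigma=1$. Let $g=W^\top G$ and $g'=W'^\top G$. Apply (10) with $X=g'(\eta)$ and $V=W^\top Y$, and Lemma 1 with $f=g'$, $\varphi=(g,\sqrt t\,g')$ and $F=\mathcal I_\eta+M+tL'^\top L'$. Integrating with (13) gives (9).

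For the converse, we use the spare sensor directions to record further linear functionals of $\eta$ without changing the mean Jacobian. The idea of increasing a metric through spare normal directions is due to Nash [11].

*A plane curve.* Let $s$ be a real random variable with a positive density on $\mathbb R$. Cut $\mathbb R$ into six consecutive intervals with probabilities
$$2\epsilon,\quad\tfrac14-2\epsilon,\quad\epsilon,\quad\tfrac12-2\epsilon,\quad\epsilon,\quad\tfrac14.$$
Let $\gamma:\mathbb R\to\mathbb R^2$ be the continuous unit-speed curve that moves east, north, west, south, west and north on these intervals. Then $\mathbb E[\gamma'(s)]=0$.

As $\epsilon\to0$, the length of the second interval diverges, while the fourth stays between the first and third quartiles. Fix $\epsilon$ such that the second is longer than the fourth. Then $\gamma$ is a polygonal line with no self-intersection, and its two infinite rays are perpendicular. Hence $\|\gamma(s_1)-\gamma(s_2)\|\ge\kappa|s_1-s_2|$ for some $\kappa>0$.

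Let $\gamma(\hat s)$ be a point of the curve nearest to $\gamma(s)+\sigma Z$. Then $|\hat s-s|\le2\sigma\|Z\|/\kappa$. Almost surely $s$ is not a vertex, so $\hat s-s=\sigma\gamma'(s)^\top Z$ for small enough $\sigma$. By dominated convergence,
$$(\hat s-s)/\sigma\to\gamma'(s)^\top Z\quad\text{in }L^2.\tag{19}$$

*The model.* Let $C=M^{-1}L'^\top$. Let $O$ have $k\le m'$ orthonormal columns spanning the range of $\mathcal H^{1/2}C$, and set $R=O^\top\mathcal H^{1/2}$. Then $R^\top R\preceq\mathcal H$ and $R^\top RC=\mathcal HC$. The matrix $A=\begin{pmatrix}L\\R\end{pmatrix}$ therefore satisfies $A^\top AC=MC=L'^\top$, so that
$$L'=(AC)^\top A,\qquad(AC)^\top(AC)=L'M^{-1}L'^\top.\tag{20}$$
Let $\gamma_i$ be the curve associated with $s_i=(R\eta)_i$. By the rank condition, there are $E_1,\dots,E_k\in\mathbb R^{m\times2}$ whose columns form an orthonormal family orthogonal to the range of $L$. Define
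$$g(\eta)=L\eta+\sum_{i=1}^kE_i\gamma_i(s_i),\qquad g'(\eta)=L'\eta.$$
The Jacobian of $g$ satisfies $\mathbb E[J]=L$ and $(J-L)^\top(J-L)=R^\top R$. Thus $(g,g')$ is compatible for the design $[W,W']$.

From $y=g(\eta)+\sigma Z$, estimate $A\eta$ by $(\Pi y,\hat s_1,\dots,\hat s_k)$. Here $\Pi$ is the orthogonal projection onto the range of $L$, and $\hat s_i$ is computed from $E_i^\top y$. By (19), the second moment matrix of the error, divided by $\sigma^2$, tends to $\operatorname{diag}(\Pi,I_k)\preceq I$. With (20), this gives
$$\sigma^{-2}\,\mathbb E[\operatorname{Cov}(L'\eta\,|\,y)]\preceq L'M^{-1}L'^\top+o(1).$$
By (11), the information added by the new sensors is at most $\frac12\ln|I+L'M^{-1}L'^\top|+o(1)$. For each $\sigma$, Lemma 2 and the continuity of $\Phi$ transfer this bound to the infimum over $\mathcal G$. ∎

## F Proof of Proposition 3

Identify a design with a set $S$ of indices. Let $a_i=(\Sigma_{\rm obs})_{ii}^{-1/2}\mathcal H^{-1/2}\mathcal L^\top e_i$ and $A_S=\sum_{i\in S}a_ia_i^\top$. Then $D(S)=\tau(A_S)$ and $\mathrm{SNR}_\sigma(S)\to\frac12\ln|I+A_S|$. Since $\mathcal K_m$ is finite, $W_\sigma$ maximizes this limit for all small $\sigma$. By Corollary 1, it suffices to show that $D(T)\le2D(S)$ for every such maximizer $S$ and every $T$ of size $m$.

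We use the exchange argument of D-optimal design [6]. Let $F=(I+A_S)^{-1}$ and $f_l=a_l^\top Fa_l$. Since $\sum_{l\in S}f_l=D(S)$, some $i\in S$ has $f_i\le D(S)/m$. For $j\notin S$, the optimality of $S$ gives
$$1\ge\frac{|I+A_S-a_ia_i^\top+a_ja_j^\top|}{|I+A_S|}=(1-f_i)(1+f_j)+(a_i^\top Fa_j)^2.$$
Hence $a_j^\top(I+A_S+a_ja_j^\top)^{-1}a_j=f_j/(1+f_j)\le f_i$. Therefore
$$D(T)\le\tau(A_{S\cup T})=\sum_{l\in S\cup T}a_l^\top(I+A_{S\cup T})^{-1}a_l\le D(S)+mf_i\le2D(S).$$

For sharpness, take $q=m$, $p=2m-1$, $\mathcal H=I_q$ and $\Sigma_{\rm obs}=I_p$. Let the vectors $a_i$ consist of $m$ copies of $\lambda e_1$, with $\lambda>1$, and of $e_2/\sqrt m,\dots,e_m/\sqrt m$. A design containing $k\in\{1,\dots,m\}$ copies of $\lambda e_1$ has
$$|I+A_S|=(1+k\lambda^2)(1+1/m)^{m-k}.$$
This is strictly increasing in $k$, because $(m-k)\lambda^2>1$ for $k<m$. The SNR criterion thus selects $k=m$, for which $D<1$. The design with $k=1$ has $D=\frac{\lambda^2}{1+\lambda^2}+\frac{m-1}{m+1}$, which tends to $2$ as $\lambda,m\to\infty$. ∎

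## G Proof of Proposition 4

Since $\theta$ and $Y$ are independent given $\eta$, we have
$$I(\theta;W^\top Y)=I(\eta;W^\top Y)-I(\eta;W^\top Y|\theta).$$
By (6) and (11), the first term lies between $B(W)$ and $\frac12\ln|W^\top\operatorname{Cov}(Y)W|$. By (11), the second is at most $\frac12\ln|W^\top\mathbb E[\operatorname{Cov}(Y|\theta)]W|$. It is at least $B_\theta(W)$, by (10) with $V=\theta$ and Lemma 1 with $f=W^\top G$ and $\varphi=(\sqrt t\,W^\top G,\Sigma_\xi^{-1/2}H)$.

The bounds of [5] have the same form, with $B$ and $B_\theta$ replaced by the SNR expression (2) for the corresponding Fisher matrix. The proof of the first inequality in (6) applies to both and gives the comparison. ∎
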